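\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{prf}{\noindent{\bf Proof:~~}}{\hfill$\blacksquare$\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\con}{\operatorname{con}}

\begin{document}

\title{The alphabet size of linear codes with sparse error sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A code that must correct only a prescribed collection of error sets may use a smaller alphabet than an MDS code. We study how large this saving can be for linear codes of length $n$ and fixed redundancy $r$, when the error sets have size at most a fixed $t\ge2$ and each coordinate lies in at most $d$ of them. For $r\ge 3t-1$, and for $d$ between a large constant and a small power of $n$, we show that the field size needed in the worst case is $\Theta((d^2n/\log n)^{1/(r-2t+1)})$. A random collection of average degree $d$ needs the same field size. The correct exponent is therefore that of the Gilbert--Varshamov bound, and not that of the sphere-packing bound. For $2t\le r<3t-1$ we obtain the same exponent of $n$ up to an error of $O(1/d)$. For $r=2t$ we show that $m=\omega(n\log n)$ random error sets already force a field of size $(1-o(1))n$, so that Reed--Solomon codes are asymptotically optimal among linear codes. This last bound extends to any family of $e^{o(m)}$ non-linear codes that is fixed in advance.
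\end{abstract}

\section{Introduction}

Errors in a storage device often follow its physical layout: a fault corrupts a few symbols that share a wire or a chip, and each symbol is exposed to few such faults. Codes tailored to a given family of error locations have a long history, e.g., \cite{Reiger,BS96}. Gonen, Langberg, and Sprintson \cite{GLS21} asked for the minimum alphabet size of such a code. They describe the error sets by a hypergraph $G$ on the $n$ coordinates. Using a reduction to the erasure problem of \cite{GHLS20}, they bound the alphabet size by a chromatic number derived from $G$, and they show that it can be smaller than that of a Maximum Distance Separable (MDS) code.

In this work, we ask how much is gained when $G$ is \emph{sparse}, that is, when its edges have size at most $t$ and its degrees are at most $d$. We fix $t\ge2$ and the redundancy $r=n-k\ge2t$, and let $n$ grow. In this regime the coloring bound of \cite{GLS21} is never below $n-r-1$. The classical packing and greedy arguments place the worst-case field size of a linear code between the orders
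\[
(dn)^{1/(r-t)}\qquad\text{and}\qquad (d^2n)^{1/(r-2t+1)},
\]
and the smaller order is attained when the error sets are disjoint. One might expect every hypergraph of bounded degree to behave in the same way, since it is a union of a bounded number of matchings.

We show that this is not so. For $r\ge3t-1$, and for $d$ between a large constant and a small power of $n$, the minimum field size of a linear code is
\begin{equation}\label{eq:main}
\Theta\Big(\big(d^2n/\log n\big)^{1/(r-2t+1)}\Big),
\end{equation}
both for the worst hypergraph of maximum degree $d$ and for a random hypergraph of average degree $d$. Thus the greedy bound can be improved by a logarithmic factor, and by no more. For example, if the error sets are the edges of a graph of large constant degree and $r=5$, then the worst-case field size is $\Theta(\sqrt{n/\log n})$, whereas packing gives only $\Omega(n^{1/3})$.

The upper bound in \eqref{eq:main} holds for all $r\ge2t$. For $2t\le r<3t-1$ our lower bound is weaker, and loses $O(1/d)$ in the exponent of $n$. The case $r=2t$, in which the error sets have the largest size $(n-k)/2$ considered in \cite{GLS21}, is of special interest. Here we show that $m=\omega(n\log n)$ random error sets force every linear code to use a field of size $(1-o(1))n$. A Reed--Solomon code over a field of asymptotically the same size corrects all $\binom nt$ error sets. The same lower bound holds for any family of $e^{o(m)}$ codes fixed in advance, linear or not. We do not prove it for unrestricted non-linear codes.

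The paper is organized as follows. Section~\ref{sec:pre} presents the model and reviews earlier bounds. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:entropy} reduces lower bounds for random error sets to a statement about pairs of error sets. Section~\ref{sec:lower} uses this reduction to complete the proof of \eqref{eq:main}. Section~\ref{sec:small} treats small redundancy and non-linear codes.

\section{Model and Preliminaries}\label{sec:pre}

Throughout, $t\ge2$ and $r\ge2t$ are fixed integers, $n$ is sufficiently large, and
\[
k=n-r,\qquad s=r-2t+1\ge1 .
\]
Constants, including those in asymptotic notation, may depend on $t$ and $r$ but not on $n$ or $d$. An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$.

\subsection{Codes with predefined error sets}

\begin{definition}[The $p_k$ parameter \cite{GLS21}]
Let $G=([n],E)$ be a hypergraph and let $F$ be an alphabet with at least two symbols. An encoder $C:F^k\to F^n$ is \emph{good} for $G$ if there is a decoder that returns the message $x$ on every word that agrees with $C(x)$ outside some edge of $G$. The parameter $p_k(G)$ is the least $|F|$ for which a good encoder exists. The parameter $p_{k,lin}(G)$ is the least $|F|$ for which $F$ is a field and a good linear encoder exists.\footnote{As usual for error correction, linearity is required of the encoder only.}
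\end{definition}

Call a set $S\subseteq[n]$ \emph{erasable} for $C$ if the codewords of any two distinct messages differ somewhere outside $S$. Subsets of erasable sets are erasable.

\begin{proposition}[From errors to erasures, \cite{GLS21}]\label{prop:era}
An encoder is good for $G=([n],E)$ if and only if $e\cup e'$ is erasable for all $e,e'\in E$.
\end{proposition}

A linear code of dimension $k$ over $\F_q$ has a parity-check matrix with columns $h_1,\dots,h_n\in\F_q^r$. For such a code, $S$ is erasable exactly when the columns $h_v$, $v\in S$, are linearly independent.

\subsection{Sparse collections of error sets}

\begin{definition}[The worst-case parameter $P$]
Let $P(n,d)$ be the maximum of $p_{k,lin}(G)$ over all hypergraphs $G$ on $[n]$ whose edges have size at most $t$ and whose degrees are at most $d$.
\end{definition}

\begin{definition}[The random hypergraph $R_{n,m}$]
Choose $m$ tuples from $[n]^t$ independently and uniformly, and identify each tuple with the set of its entries. These sets are the edges of $R_{n,m}$. We call $tm/n$ its average degree.
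\end{definition}

Our lower bounds for $R_{n,m}$ fail with so small a probability that they also apply to $P(n,d)$.

\begin{lem}[From average degree to maximum degree]\label{lem:degree}
Let $t\le d<n$ be an integer and let $m=\lfloor dn/t\rfloor$. If $\Pr[p_{k,lin}(R_{n,m})\le Q]\le n^{-3n}$, then $P(n,d)>Q$.
\end{lem}

\begin{prf}
The vector that counts the occurrences of each vertex in the $m$ tuples is multinomial, and it takes at most $(tm+1)^n\le n^{2n}$ values. In a most likely value any two counts differ by at most one, so all counts are at most $d$. Hence $R_{n,m}$ has maximum degree at most $d$ with probability at least $n^{-2n}>n^{-3n}$.
\end{prf}

\subsection{Earlier bounds}

The bound of \cite[Corollary 2]{GLS21} is the least prime power that is at least $\chi-1$. Here $\chi$ is the number of colors needed to color $[n]$ so that each set $[n]\setminus(e\cup e')$ receives at least $k$ colors. In particular $\chi\ge k$. For sparse hypergraphs, the following standard arguments give more.

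\begin{proposition}[Packing and greedy bounds]\label{prop:classical}
If a code over an alphabet of size $q$ is good for a $t$-uniform hypergraph $([n],E)$, then $|E|(q-1)^t\le q^r$. Moreover, $P(n,1)=\Theta(n^{1/(r-t)})$ and $P(n,d)=O((d^2n)^{1/s})$.
\end{proposition}

\begin{prf}
For each codeword, $|E|(q-1)^t$ words differ from it precisely on an edge, and all of them decode to its message. This gives the first claim and the lower bound on $P(n,1)$. For the upper bound, fix a $t$-dimensional $\F_q$-subspace $X$ of $\F_{q^{r-t}}$. The $q^{r-t}$ spaces $\{(x,ax):x\in X\}$, $a\in\F_{q^{r-t}}$, lie in an $r$-dimensional space and meet pairwise in $0$. Give each edge independent columns from a space of its own. Finally, following Varshamov \cite{Var57}, choose the columns one at a time. Each must avoid at most $d|E|\le d^2n$ subspaces of dimension at most $2t-1$, which is possible if $q^s>d^2n$.
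\end{prf}

Large degrees can force a large alphabet for local reasons. For instance, if $t=2$, $r=4$ and $G=K_{2,n-2}$, then deleting the two central coordinates leaves an MDS code of distance three. For bounded degree, we know of no earlier lower bound that exceeds the order of the packing bound.

Logarithmic improvements of the Gilbert--Varshamov bound in the Hamming metric are due to Jiang and Vardy \cite{JV04} and, for linear codes, to Gaborit and Z\'emor \cite{GZ08}. Field-size lower bounds for structured families of erasure patterns appear in the study of maximally recoverable codes, e.g., \cite{GGY20}. Closest in spirit to our lower bounds is the work of Alon, Benjamini, Zakharov, and Zhukovskii \cite{ABZZ25}. They show that every injective labeling of a random regular graph by elements of an abelian group has many distinct sums along the edges.

\subsection{Standard inequalities}

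For a distribution $\mu$ on a finite set $\Omega$, let $D(\mu)=\ln|\Omega|-H(\mu)$ be its relative entropy with respect to the uniform distribution. Entropies are in nats. We use four standard facts.

\begin{itemize}
\item \emph{Chernoff's bound for adapted variables.} Suppose that $0\le Z_i\le z$, that $Z_i$ is determined by the first $i$ steps of a random process, and that $\sum_i\E[Z_i\mid\text{first $i-1$ steps}]\le\nu$ always. Then
\begin{equation}\label{eq:chernoff}
\Pr\Big[\sum_iZ_i\ge2\nu\Big]\le e^{-\nu/(3z)} .
\end{equation}
This follows from $\E\,2^{\sum_i Z_i/z}\le e^{\nu/z}$.
\item \emph{The Loomis--Whitney inequality} \cite{LW49,CGFS86}. If every projection of $\mathcal B\subseteq[n]^t$ onto $j\ge1$ coordinates has size at most $\kappa n^j$, then $|\mathcal B|\le\kappa^{t/j}n^t$.
\item \emph{The Motzkin--Straus inequality} \cite{MS65}. If a graph has independence number at most $M$ and $w\ge0$ is a function on its vertices, then $\sum_vw(v)^2+\sum_{v\sim v'}w(v)w(v')\ge(\sum_vw(v))^2/M$. The second sum is over ordered adjacent pairs.
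\item \emph{The Bretagnolle--Huber inequality} \cite{BH79}. The total variation distance between $\mu$ and the uniform distribution is at most $\sqrt{1-e^{-D(\mu)}}$.
\end{itemize}

\section{An Upper Bound on the Alphabet Size}\label{sec:upper}

The greedy argument of Proposition~\ref{prop:classical} stops once the sizes of the forbidden subspaces add up to $q^r$. We go further by choosing each column at random among the allowed ones, as in the random greedy constructions of \cite{KV03,BB16}. A Fourier estimate shows that a new forbidden subspace removes, on average, little more than its proportional share of the vectors that are still allowed. The allowed set then shrinks geometrically, which gains a logarithmic factor.

\begin{theorem}[Improving the greedy bound]\label{thm:upper}
Let $1\le d\le n^{1/(20s)}$ be an integer. Let $G=([n],E)$ have edges of size at most $t$ and degrees at most $n^{1/(20s)}$. Suppose that the vertices can be ordered so that each is the last vertex of at most $d$ edges. Then
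\[
p_{k,lin}(G)=O\big((d^2n/\ln n)^{1/s}\big).
\]
In particular, $P(n,d)=O((d^2n/\ln n)^{1/s})$.
\end{theorem}

\begin{prf}
Let $q$ be the least power of two with $q^s\ge200s\,d^2n/\ln n$. Then $q\ge n^{1/(2s)}$. Hence $d$ and all degrees are at most $q^{1/10}$, and
\begin{equation}\label{eq:q}
100\,d^2n\le q^s\ln q .
\end{equation}
We may assume that $G$ has no empty edge, so $|E|\le dn$. Write $\lambda(A)=|A|/q^r$ for $A\subseteq\F_q^r$, and let $\beta=q^{-1/10}$.

\emph{The process.} We choose the columns in the given order. At any moment, let $U_e$ be the span of the columns chosen so far for the vertices of $e$. When $v$ is reached, choose $h_v$ uniformly from
\[
B_v=\F_q^r\setminus\bigcup_{e\ni v}\ \bigcup_{e'\in E}(U_e+U_{e'}).
\]
If the process is completed, then the columns of each $e\cup e'$ are independent, because each lies outside the span of the earlier ones. By Proposition~\ref{prop:era}, any $k$-dimensional subspace of the kernel of $(h_1,\dots,h_n)$ is then a good code.

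Call an edge \emph{closed} if it has exactly $t$ vertices and all of them have received columns. A \emph{test} is a list $\mathbf W=(W_1,\dots,W_d)$ of subspaces of dimension at most $t-1$. There are at most $q^{rtd}$ tests. For each of them we follow the decreasing set
\[
A(\mathbf W)=\F_q^r\setminus\bigcup_{j=1}^d\ \bigcup_{e'\text{ closed}}(W_j+U_{e'}).
\]
We halt the process as soon as
\begin{enumerate}
\item[(a)] $\lambda(A(\mathbf W))<2\beta$ for some test $\mathbf W$, or
\item[(b)] some hyperplane through the origin contains $h_v$ for more than $q^{s-4/5}$ vertices $v$.
\end{enumerate}

Suppose that $v$ is reached without halting. Let $\mathbf W$ list the spaces $U_e$ of the edges whose last vertex is $v$, padded with zero spaces. Consider a space $U_e+U_{e'}$ in the definition of $B_v$. If $v$ is last in $e$ and $e'$ is closed, then this space is disjoint from $A(\mathbf W)$. Otherwise it has dimension at most $2t-2$, and so density at most $q^{-s-1}$. There are at most $q^{1/10}dn$ such spaces. By \eqref{eq:q},
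\begin{equation}\label{eq:allowed}
\lambda(B_v)\ge2\beta-q^{-9/10}\ln q\ge\beta .
\end{equation}
It therefore suffices to show that, with positive probability, the process never halts.

\emph{Condition (b).} By \eqref{eq:allowed}, each column falls in a given hyperplane with conditional probability at most $q^{-9/10}$. By \eqref{eq:q}, $nq^{-9/10}\le q^{s-4/5}/2$. So \eqref{eq:chernoff} shows that (b) occurs with probability at most $q^r\exp(-q^{1/5}/6)=o(1)$.

\emph{Condition (a).} Divide the vertices into consecutive batches of size $b=\lfloor q^s/(8d^2)\rfloor$, the last one possibly smaller. Since $b\ge q^s/(9d^2)$, the number $T$ of batches is at most $0.09\ln q+1$, and thus $2^{-T}\ge2\beta$. It is enough to show that, with high probability, no batch removes more than half of any set $A(\mathbf W)$.

Fix a test and a batch, and condition on a history that reaches the batch without halting. Let $A$ be the set $A(\mathbf W)$ at that moment, and let $\alpha=\lambda(A)\ge2\beta$. For $v$ in the batch, put
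\[
Z_v=\sum_{e'\text{ closed by }v}\ \sum_{j=1}^d\lambda\big(A\cap(W_j+U_{e'})\big),
\]
evaluated after $h_v$ is chosen. Put $Z_v=0$ if the process halts before $v$. The batch removes density at most $\sum_vZ_v$ from $A$, and $0\le Z_v\le d^2q^{-s}$.

Consider one term of $Z_v$. Let $Y$ be the space $W_j+U_{e'}$ just \emph{before} $h_v$ is chosen, so that $\lambda(Y)\le q^{-s-1}$. Let $g(x)=|A\cap(x+Y)|/|Y|$. The term is at most $q^{-s-1}\sum_{c\in\F_q}g(ch_v)$. For $c\ne0$, the vector $ch_v$ is uniform on a set of density at least $\beta$. By Cauchy--Schwarz, the conditional expectation of the term is at most
\begin{equation}\label{eq:term}
q^{-s}\big(q^{-1}+\alpha+\beta^{-1/2}\|g-\alpha\|_2\big),
\end{equation}
where the norm is taken under the uniform distribution on $\F_q^r$.

Let $\widehat A(\xi)$, $\xi\in\F_q^r$, be the Fourier coefficients of the indicator of $A$, normalized so that $\sum_\xi|\widehat A(\xi)|^2=\alpha\le1$. Let $u$ be the first vertex of $e'$. Since $t\ge2$, we have $h_u\in Y$, and therefore
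\[
\|g-\alpha\|_2^2=\sum_{\xi\in Y^\perp\setminus\{0\}}|\widehat A(\xi)|^2
\le\sum_{\xi\ne0:\ \xi\cdot h_u=0}|\widehat A(\xi)|^2=:\sigma_{e'}^2 .
\]
Now sum over the at most $db$ edges $e'$ closed during the batch. Their first vertices all received columns before the last executed step of the batch, when (b) had not occurred. So each $\xi\ne0$ is counted for at most $q^{1/10}q^{s-4/5}$ edges, and $\sum_{e'}\sigma_{e'}^2\le q^{s-7/10}$. By \eqref{eq:term} and Cauchy--Schwarz, the conditional expectations of the $Z_v$ always add up to at most
\[
d^2bq^{-s}(q^{-1}+\alpha)+dq^{-s}\beta^{-1/2}\sqrt{db\,q^{s-7/10}}
\le\frac\alpha8+\frac1q+q^{-1/4}\le\frac\alpha4 .
\]
By \eqref{eq:chernoff}, the probability that $\sum_vZ_v\ge\alpha/2$ is at most $\exp(-\alpha q^s/(12d^2))\le\exp(-q^{7/10}/6)$. There are at most $Tq^{rtd}=\exp(O(q^{1/10}\ln q))$ choices of a batch and a test, so a union bound completes the proof.
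\end{prf}

\section{Connecting Random Error Sets and Conflicts}\label{sec:entropy}

For the lower bounds, we fix a code and estimate the probability that it is good for $R_{n,m}$. The estimate must be strong enough for a union bound over all parity-check matrices.

\begin{definition}[Conflicts]
Fix an encoder. Two tuples $e,e'\in[n]^t$ \emph{conflict} if $e\cup e'$ is not erasable. For a distribution $\mu$ on $[n]^t$, let $\con(\mu)$ be the probability that two independent samples from $\mu$ conflict.
\end{definition}

The next lemma shows that it is enough to find conflicts under every distribution of high entropy. It plays the role of the Kleitman--Winston lemma on independent sets in locally dense graphs \cite{KW82}, and it remains useful when $m\rho$ is small. Its proof uses the known method of bounding correlations by successive conditioning; see \cite{RT12} and, for its use in tail bounds, \cite{KS23}.

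\begin{lem}[From conflicts to random error sets]\label{lem:entropy}
Fix an encoder $C$, and let $\rho,L>0$ and $m\ge2$. Suppose that $\con(\mu)\ge\rho$ whenever $D(\mu)\le L$. Then
\[
\Pr[C\text{ is good for }R_{n,m}]\le\exp\Big(-\frac m8\min\{m\rho,L\}\Big).
\]
\end{lem}

\begin{prf}
Let $\pi$ be the fraction of sequences of $m$ tuples in which no two terms conflict. By Proposition~\ref{prop:era} it suffices to bound $\pi$, and we may assume that $\pi>0$. Let $(X_1,\dots,X_m)$ be uniform among these sequences. Its distribution is invariant under permutations of the terms. For $0\le i<m$, put
\[
D_i=t\ln n-H(X_{i+1}\mid X_1,\dots,X_i)\ge0 .
\]
The chain rule gives $\ln(1/\pi)=\sum_iD_i$. By symmetry, for $i\le m-2$,
\[
D_{i+1}-D_i=I(X_{i+1};X_{i+2}\mid X_1,\dots,X_i)\ge0 .
\]

Given $X_1,\dots,X_i$, the variables $X_{i+1}$ and $X_{i+2}$ have the same conditional distribution $\mu$, and $\E\,D(\mu)=D_i$. Their joint conditional distribution is supported on the non-conflicting pairs, a set of $(\mu\times\mu)$-measure $1-\con(\mu)$. Its relative entropy with respect to $\mu\times\mu$ is therefore at least $-\ln(1-\con(\mu))\ge\con(\mu)$. Hence $D_{i+1}-D_i\ge\E\con(\mu)$.

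If $D_i\le L/2$, then $D(\mu)\le L$ with probability at least $1/2$, and so $D_{i+1}\ge D_i+\rho/2$. By induction,
\[
D_i\ge\frac12\min\{i\rho,L\}\ge\frac{i}{2m}\min\{m\rho,L\}.
\]
Summing over $i$ gives $\ln(1/\pi)\ge\frac{m-1}4\min\{m\rho,L\}$, which proves the lemma.
\end{prf}

\section{A Matching Lower Bound for Linear Codes}\label{sec:lower}

In this section $r\ge3t-1$, or equivalently $s\ge t$. For a random parity-check matrix, two disjoint sets of size $t$ conflict with probability about $q^{-s}$. We show that no matrix does much better, under any distribution of high entropy.

A second-moment argument shows that the spans of two error sets share many vectors on average. The difficulty is that these vectors might come from rare pairs whose spans meet in dimension two or more. Such a pair still conflicts after one of its vertices is replaced arbitrarily, and the Loomis--Whitney inequality then limits how many such pairs there can be.

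\begin{lem}[Conflicts in linear codes]\label{lem:linear}
Let $s\ge t$ and $\theta=s-1/(2t)$. Let $q$ be a sufficiently large prime power with $q^\theta\le n$. For every linear $(n,k)$ code over $\F_q$ and every distribution $\mu$ on $[n]^t$,
\[
D(\mu)\le\frac{\ln q}{40t}\qquad\text{implies}\qquad\con(\mu)\ge\frac{q^{-s}}{10}.
\]
\end{lem}

\begin{prf}
In this proof $o(1)$ refers to $q\to\infty$. Suppose that $D(\mu)\le\ln q/(40t)$ and $\con(\mu)<q^{-s}/10$. Let $\Lambda=q^{1/(4t)}$. For $I\subseteq[t]$, write $e_I$ for the restriction of a tuple to the positions in $I$, and $\mu_I$ for the corresponding marginal. Let $\mathcal F$ be the set of tuples $e$ such that
\begin{enumerate}
\item[(i)] $\mu(e)\le\Lambda n^{-t}$;
\item[(ii)] the entries of $e$ are distinct;
\item[(iii)] the tuples that conflict with $e$ have $\mu$-measure at most $q^{-s}$;
\item[(iv)] $\mu_I(e_I)\ge2^{-t}n^{-|I|}/10$ for every nonempty $I\subseteq[t]$.
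\end{enumerate}
Since $x\ln x\ge-1$, the tuples that violate (i) have measure at most $(D(\mu)+1)/\ln\Lambda\le1/10+o(1)$. Those that satisfy (i) and violate (ii) have measure at most $\Lambda t^2/n=o(1)$. Those that violate (iii) have measure at most $1/10$, by Markov's inequality. Those that violate (iv) have measure at most $1/10$, by summing over $I$ and $e_I$. Thus $\mu(\mathcal F)\ge1/2$.

For $e\in\mathcal F$, the $t$ columns $h_v$, $v\in e$, are independent. Otherwise $e$ would conflict with every tuple, contrary to (iii). Let $U_e$ be their span, and let $S_e\subseteq U_e$ consist of the $(q-1)^t$ combinations with all coefficients nonzero. By Cauchy--Schwarz,
\begin{align}
\sum_{e,e'\in\mathcal F}\mu(e)\mu(e')\,|S_e\cap S_{e'}|
&=\sum_{x\in\F_q^r}\Big(\sum_{e\in\mathcal F:\ x\in S_e}\mu(e)\Big)^2\notag\\
&\ge q^{-r}\mu(\mathcal F)^2(q-1)^{2t}\ge\Big(\frac14-o(1)\Big)q^{1-s}.\label{eq:second}
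\end{align}
We bound the left-hand side from above according to the dimension of $U_e\cap U_{e'}$. Dimension zero contributes nothing.

\emph{Dimension one.} As $t\ge2$, the tuples $e$ and $e'$ have different vertex sets. A vector in $S_e\cap S_{e'}$ then has two representations with different supports, so $e$ and $e'$ conflict. These pairs contribute at most $q\con(\mu)<q^{1-s}/10$.

\emph{Dimension $i+1$, where $1\le i\le t-1$.} Fix $e\in\mathcal F$, and let
\[
\mathcal B=\{e'\in\mathcal F:\dim(U_e\cap U_{e'})=i+1\}.
\]
Fix $I\subseteq[t]$ of size $t-i$. For $e'\in\mathcal B$, the columns of $e'_I$ span a subspace of codimension $i$ in $U_{e'}$, which must meet $U_e$ nontrivially. So either $e'_I$ shares a vertex with $e$, or the columns of $e\cup e'_I$ are dependent.

The first alternative holds for at most $t^2n^{|I|-1}$ values of $e'_I$. Under the second, every tuple that extends $e'_I$ conflicts with $e$. By (iii) for $e$ and (iv) for $e'$, it therefore holds for at most $10\cdot2^tq^{-s}n^{|I|}$ values of $e'_I$. Since $n\ge q^\theta$, the projection of $\mathcal B$ onto $I$ has size $O(q^{-\theta}n^{|I|})$. This is true for every $I$ of size $t-i$, so the Loomis--Whitney inequality and (i) give
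\[
\mu(\mathcal B)=O\big(\Lambda q^{-\theta t/(t-i)}\big).
\]
Because $s\ge t$,
\[
\frac{\theta t}{t-i}-(s+i)=\frac{i(s-t+i)-1/2}{t-i}\ge\frac1{2t}.
\]
Each such pair has $|S_e\cap S_{e'}|\le q^{i+1}$. Averaging over $e$, the pairs of dimension $i+1$ contribute
\[
O\big(q^{i+1}\Lambda q^{-s-i-1/(2t)}\big)=O\big(q^{1-s-1/(4t)}\big).
\]

Altogether the left-hand side of \eqref{eq:second} is at most $(1/10+o(1))q^{1-s}$, a contradiction.
\end{prf}

We can now prove \eqref{eq:main}.

\begin{theorem}[The field size for sparse error sets]\label{thm:main}
Fix $t\ge2$ and $r\ge3t-1$. There is a constant $d_0$ such that, for all integers $d$ with $d_0\le d\le n^{1/(20st)}$,
\[
P(n,d)=\Theta\big((d^2n/\ln n)^{1/s}\big).
\]
For $m=\lfloor dn/t\rfloor$, the same estimate holds for $p_{k,lin}(R_{n,m})$ with high probability.
\end{theorem}

\begin{prf}
Take $d_0=960st^2(r+4)$, so that $m\ge960st(r+4)n$.

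\emph{Lower bounds.} Define $Q$ by
\[
Q^s=\frac{m^2}{80(r+4)\,n\ln n}.
\]
Then $Q$ has the claimed order. Also $Q^s\le d^2n\le n^{1+1/(2st)}$, which gives $Q\le Q^\theta\le n$.

Suppose that a linear code over a field of size at most $Q$ is good for $R_{n,m}$. Extending the field preserves linear independence of the columns. Passing to the largest extension of size at most $Q$, we may assume that the field size $q$ satisfies $\sqrt Q\le q\le Q$. In particular $\ln q\ge\ln n/(3s)$. By Lemmas~\ref{lem:entropy} and~\ref{lem:linear}, a fixed code over such a field is good with probability at most
\[
\exp\Big(-\min\Big\{\frac{m^2}{80Q^s},\ \frac{m\ln n}{960st}\Big\}\Big)\le n^{-(r+4)n}.
\]
There are at most $n^{rn+1}$ parity-check matrices over fields of size at most $n$. Hence $\Pr[p_{k,lin}(R_{n,m})\le Q]\le n^{-3n}$, and Lemma~\ref{lem:degree} gives $P(n,d)>Q$.

\emph{Upper bounds.} The bound on $P(n,d)$ is in Theorem~\ref{thm:upper}. We check that the theorem also applies to $R_{n,m}$. Since $d\le n^{1/(40s)}$, \eqref{eq:chernoff} shows that all degrees are at most $n^{1/(20s)}$ with high probability. Let $\ell=\lceil10m/n\rceil$. The probability that, for some $x\ge1$, a set of $x$ vertices contains at least $\ell x$ of the tuples is at most
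\[
\sum_{x=1}^n\binom nx\binom m{\ell x}\Big(\frac xn\Big)^{2\ell x}
\le\sum_{x=1}^n\Big(e\Big(\frac e{10}\Big)^\ell\Big(\frac xn\Big)^{\ell-1}\Big)^x
\le\sum_{x=1}^n\Big(\frac x{2n}\Big)^x=o(1).
\]
If there is no such set, then every nonempty induced subhypergraph has a vertex of degree at most $t\ell\le11d$. Remove such vertices one by one and reverse the order. Each vertex is then last in at most $11d$ edges, and Theorem~\ref{thm:upper} applies with $11d$ in place of $d$.
\end{prf}

For graphs, that is, for $t=2$, Theorem~\ref{thm:main} covers every redundancy $r\ge5$. The remaining value $r=4$ belongs to the next section.

\section{Small Redundancy and Non-linear Codes}\label{sec:small}

We now allow any $r\ge2t$ and any encoder. For an alphabet of size $q$, put
\[
M(q)=\frac{q^{s+1}-1}{q-1}\le2q^s .
\]
For $r=2t$ this equals $q+1$. We find conflicts by fixing $t-1$ vertices in each of two error sets and applying the packing bound to the last vertex.

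\begin{lem}[Conflicts in general codes]\label{lem:general}
Let $C:F^k\to F^n$ be any encoder, and let $M=M(|F|)$. Let $\mu$ be a distribution on $[n]^t$ at total variation distance $1-a$ from uniform. Then
\[
\con(\mu)\ge\frac{a^4-4t^2/n}{M}-\frac1n .
\]
\end{lem}

\begin{prf}
Let $q=|F|$. Write a tuple as $(f,v)$ with $f\in[n]^{t-1}$ and $v\in[n]$. All expectations below are over independent uniform $f,f',v,v'$. Let $\phi(f,v)=\min\{n^t\mu(f,v),1\}$, so that $\E\phi=a$. Put $w_{f,f'}(v)=\phi(f,v)\phi(f',v)$ if the $2t-1$ entries of $f,f',v$ are distinct, and $w_{f,f'}(v)=0$ otherwise. Then
\begin{equation}\label{eq:w}
\E\,w_{f,f'}(v)\ge\E_v\big(\E_f\phi(f,v)\big)^2-2t^2/n\ge a^2-2t^2/n .
\end{equation}

Fix $f,f'$ whose entries form a set $S$ of size $2t-2$. Define a graph on $[n]\setminus S$ by joining $v\ne v'$ when $S\cup\{v,v'\}$ is not erasable, that is, when $(f,v)$ and $(f',v')$ conflict. Let $X$ be an independent set with $|X|\ge2$. From each codeword, form all words obtained by changing any coordinates of $S$ and at most one coordinate of $X$. Different messages give disjoint sets of words, so
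\[
q^k\,q^{2t-2}\big(1+|X|(q-1)\big)\le q^n .
\]
Thus the independence number is at most $M$. We have $\phi(f,v)\phi(f',v')\ge w_{f,f'}(v)w_{f,f'}(v')$ and $w_{f,f'}\le1$, so the Motzkin--Straus inequality gives
\[
\E_{v,v'}\big[\phi(f,v)\phi(f',v')\,\mathbf 1\{(f,v),(f',v')\text{ conflict}\}\big]
\ge\frac{(\E_vw_{f,f'}(v))^2}{M}-\frac1n .
\]
For all other $f,f'$ this holds trivially, since $w_{f,f'}=0$. The average of the left-hand side over $f,f'$ is at most $\con(\mu)$. The lemma follows from Jensen's inequality and \eqref{eq:w}.
\end{prf}

\begin{theorem}[A fixed code and random error sets]\label{thm:general}
Fix $t\ge2$, $r\ge2t$ and $\eta>0$. There is $c>0$ such that the following holds for all large $n$ and all $m\ge n$. If $C:F^k\to F^n$ is any encoder with $M=M(|F|)\le n/(1+\eta)$, then
\[
\Pr[C\text{ is good for }R_{n,m}]\le(M/n)^{cm}.
\]
\end{theorem}

\begin{prf}
Let $K=n/M\ge1+\eta$, and define
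\[
c_1=\frac18\inf\Big\{\frac{\ln(2x-x^2)}{\ln x}:\ 0<x\le(1+\eta)^{-1/8}\Big\}.
\]
The ratio is positive and continuous on this interval and tends to $1$ as $x\to0$, so $c_1>0$.

Suppose that $D(\mu)\le c_1\ln K$, and put $x=K^{-1/8}$. Then $1-e^{-D(\mu)}\le(1-x)^2$. By the Bretagnolle--Huber inequality, Lemma~\ref{lem:general} applies with $a\ge x$. Therefore
\[
n\con(\mu)\ge\sqrt K-1-\frac{4t^2K}{n}\ge\frac{\sqrt K-1}2\ge\frac{\ln K}4 .
\]
The middle inequality holds for large $n$ because $K/n\le\sqrt{K/n}$ and $K\ge1+\eta$. Lemma~\ref{lem:entropy}, with $\rho=\ln K/(4n)$ and $L=c_1\ln K$, now gives the theorem with $c=\frac18\min\{\frac14,c_1\}$.
\end{prf}

The first consequence is that, as the degree grows, the exponent $1/s$ is optimal for every redundancy.

\begin{corollary}[The exponent for all $r\ge2t$]\label{cor:exponent}
Fix $t\ge2$ and $r\ge2t$. There is a constant $c_2$ such that, for all integers $t\le d<n$,
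\[
P(n,d)\ge\Big(\tfrac14\,n^{1-c_2/d}\Big)^{1/s}.
\]
\end{corollary}

\begin{prf}
Let $m=\lfloor dn/t\rfloor\ge dn/(2t)$. Take $c$ from Theorem~\ref{thm:general} with $\eta=1$, and let $c_2=2t(r+4)/c$. If $q^s\le\frac14n^{1-c_2/d}$, then $M(q)\le\frac12n^{1-c_2/d}$. So a fixed code over $\F_q$ is good for $R_{n,m}$ with probability at most $n^{-cc_2m/d}\le n^{-(r+4)n}$. Take a union bound over at most $n^{rn+1}$ matrices and apply Lemma~\ref{lem:degree}.
\end{prf}

In particular, for $n-k=2t$ and every $\delta>0$, there are hypergraphs of bounded degree with $p_{k,lin}(G)\ge n^{1-\delta}$. The packing bound for them is only $O(n^{1/t})$. Once the degree is slightly more than logarithmic, we also obtain the leading constant.

\begin{corollary}[Asymptotic optimality of Reed--Solomon codes]\label{cor:RS}
Fix $t\ge2$ and let $n-k=2t$.
\begin{enumerate}
\item Let $m\ge n$, and let $\mathcal C$ be a family of $e^{o(m)}$ encoders, linear or not, chosen before $R_{n,m}$. With high probability, every member of $\mathcal C$ that is good for $R_{n,m}$ has alphabet size at least $(1-o(1))n$.
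\item If $m/(n\ln n)\to\infty$, then $p_{k,lin}(R_{n,m})=(1+o(1))n$ with high probability.
\item If $d/\ln n\to\infty$, then $P(n,d)=(1+o(1))n$. If $d=o(\sqrt{\ln n})$, then $P(n,d)=o(n)$.
\end{enumerate}
\end{corollary}

\begin{prf}
Here $M(q)=q+1$. Fix $\eta>0$. By Theorem~\ref{thm:general}, the probability that some member of $\mathcal C$ with $q+1\le n/(1+\eta)$ is good is at most $|\mathcal C|(1+\eta)^{-cm}=o(1)$. Since $\eta$ is arbitrary, the first item follows.

For the second item, let $\mathcal C$ contain one encoder for each of the at most $n^{rn+1}$ linear codes over fields of size at most $n$. A Reed--Solomon code over a prime field of size between $n$ and $(1+o(1))n$ gives the matching upper bound.

For this family the failure probability is eventually below $n^{-3n}$. So Lemma~\ref{lem:degree}, together with the monotonicity of $P(n,d)$ in $d$, gives the first half of the third item. The second half follows from Theorem~\ref{thm:upper} with $s=1$.
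\end{prf}

The first item covers several natural classes of non-linear codes; only alphabets of size at most $n$ need to be counted. There are $\exp(O(n\ln^2n))$ codes whose alphabet is a vector space $\F_p^b$ and which are linear over $\F_p$. The bound thus holds for all vector-linear codes when $m/(n\ln^2n)\to\infty$. It also holds for all encoders computed by Boolean circuits of fan-in two with $o(m/\ln m)$ gates, counting inputs and outputs as gates.

Two questions are left open. The first is whether Theorem~\ref{thm:main} extends to $2t\le r<3t-1$ for large constant $d$, where Theorem~\ref{thm:upper} and Corollary~\ref{cor:exponent} differ by a factor of $n^{O(1/d)}$. The second is whether unrestricted non-linear codes can do polynomially better than linear ones on all hypergraphs of bounded degree. They are too numerous for our union bound, and in the Hamming metric they are known to outperform linear codes already at distance four \cite{Yek26}.

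\end{document}
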